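\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Optimality of Threshold Jamming Against Partially-Observable Monitoring Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit a problem of Kriouile, Assaad, Alloum, and Soleymani, in which an adversary pays a fixed cost per slot to jam the unreliable i.i.d.\ channel between a symmetric binary Markov source, with switching probability at most one half, and a remote monitor. The adversary sees only the acknowledgments, and maximizes the long-run average of the expected age of incorrect information minus the jamming cost. We give a short proof of their theorem that the optimal policy is a threshold policy, with a possibly infinite threshold. The proof writes down a solution of the Bellman equation in one formula and checks it by substitution. It needs no value iteration, no existence or convergence theorem, and no monotonicity lemma for the value function. The same formula yields their other two theorems: the optimal threshold as a function of the cost, and the closed-form Whittle's index for the multi-source scenario.
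\end{abstract}

\begin{IEEEkeywords}
age of incorrect information, Bellman equation, cyber-physical systems, jamming policies, status updating, Whittle's index.
\end{IEEEkeywords}

\section{Introduction}

A cyber-physical system that relies on remote monitoring can be harmed by an adversary that merely blocks its status updates. One measure of the harm is the age of incorrect information (AoII)~\cite{maatouk}, which counts the slots since the monitor's estimate was last correct. An adversary that cannot see the source must work with the expected AoII (EAoII), and must weigh it against the energy spent on jamming.

Kriouile~\emph{et~al.}~\cite{source} studied this trade-off for a symmetric binary Markov source and an i.i.d.\ channel, following their work with G\"und\"uz on the fully-observable case~\cite{full}. Their main theorem says that the optimal jamming policy has a threshold form. Two further theorems locate the threshold and give the Whittle's index~\cite{whittle} for the multi-source problem. Each theorem has its own argument. The first rests on an induction along value iteration, and takes as given that the Bellman equation on the infinite state space has a solution to which the iteration converges. The second computes the stationary distribution and the average reward of every threshold policy, and then orders the points where consecutive rewards cross. The third runs an index-computing algorithm, whose correctness is imported from another paper, with the help of a second induction.

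Several other works are close in model or method. Ren~\emph{et~al.}~\cite{ren} considered the same controlled dynamics with an estimation error covariance as the reward. They obtained a solution of the Bellman equation from geometric ergodicity, the threshold form from monotonicity of that solution, and an index from the rewards of consecutive thresholds. Tripathi and Modiano~\cite{tripathi} used the Bellman equation to find thresholds and indices for general age costs in a scheduling model where an idle source never delivers an update. Geometrically weighted tail sums of the cost, which we also use, appear in their index. Sun and Cyr~\cite{sun} described optimal sampling by comparing an expected future age penalty with a scalar level, and our parametrization by a level follows that idea. Finally, Ni\~no-Mora~\cite{nino} obtained threshold optimality and indexability together for an age-based scheduling model, by checking the hypotheses of a general theorem based on partial conservation laws.

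\subsection{Overview and Organization}
In this paper, we replace the three arguments of~\cite{source} by a single calculation, Lemma~\ref{lem:solution}. Instead of fixing the jamming cost and searching for the value function, we fix a level, and write both the cost and the value function explicitly in terms of it. The Bellman equation is then checked in a few lines, and the check also reveals the better action in every state. The threshold theorem follows by the intermediate value theorem and a telescoping sum. The optimal threshold and the Whittle's index are read off the breakpoints of the map from level to cost. From~\cite{source} we take only the formulation of the problem, and we invoke no result on Markov decision processes. The theorems are stated for a decoding probability in $(0,1)$, a jamming success probability in $(0,1]$, and a switching probability in $(0,1/2]$. Remark~\ref{rem:boundary} deals with the excluded endpoints.

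Section~\ref{sec:single} proves the threshold theorem and finds the optimal threshold. Section~\ref{sec:multi} derives the Whittle's index. Section~\ref{sec:num} evaluates the formulas on two examples, and Section~\ref{sec:conclusion} closes the paper.

\section{Single-Source Scenario}\label{sec:single}
In this section, we first recall the model and the optimization problem of~\cite{source}. We then solve the Bellman equation, and deduce the form and the value of the optimal threshold. Throughout, $\mathbb{N}=\{0,1,\dots\}$ and $u^+=\max\{u,0\}$.

\subsection{Networked System Model}
A binary source changes its state in each slot with probability $r$, and sends an update in every slot. Without jamming, an update is decoded with probability $p$, independently across slots. The adversary chooses $d(t)=1$ (active) to attempt jamming and $d(t)=0$ (passive) otherwise. An attempt succeeds with probability $q$, independently of everything else. The adversary learns from the acknowledgments which updates were delivered. We assume
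\begin{align}\label{eq:assume}
0<p<1,\qquad 0<q\le 1,\qquad 0<r\le 1/2,
\end{align}
and denote the probabilities of losing an update under the passive and the active action by
\begin{align*}
a=1-p,\qquad b=a+pq .
\end{align*}

\subsection{Performance Index and Its Dynamics}
Let $k(t)\in\mathbb{N}$ be the number of slots since the last delivery. Given the past and the action $d(t)$,
\begin{align}\label{eq:dyn}
k(t+1)=\begin{cases}
k(t)+1 & \text{with probability } a+pq\,d(t),\\
0 & \text{with probability } p-pq\,d(t).
\end{cases}
\end{align}
The performance index in~\cite{source} is the EAoII $s_{k(t)}$, where
\begin{align}\label{eq:s}
s_k&=\frac{1}{2r}\big[1+(1-2r)^{k+1}-2(1-r)^{k+1}\big]\nonumber\\
&=\sum_{j=1}^{k}\big[(1-r)^j-(1-2r)^j\big].
\end{align}
Thus $s_0=0$, and $s_k$ increases strictly and converges geometrically to $s_\infty=1/(2r)$. In particular, $k$ and $s_k$ determine each other, and either can serve as the state.

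\subsection{Problem Statement}
For a jamming cost $\lambda\ge0$, the reward in slot $t$ is $R(t)=s_{k(t)}-\lambda d(t)$. The problem is
\begin{align}\label{eq:problem}
\underset{\phi\in\Phi}{\text{maximize}}\ \liminf_{T\to\infty}\frac1T\,\mathbb{E}^{\phi}\Big[\sum_{t=0}^{T-1}R(t)\,\Big|\,k(0)\Big],
\end{align}
where $\Phi$ contains all causal policies, including the randomized and history-dependent ones. By~\eqref{eq:dyn}, its Bellman equation, with unknowns $\theta$ and $V=(V_k)_{k\in\mathbb{N}}$, reads
\begin{align}
\theta+V_k&=s_k+aV_{k+1}+pV_0+\max_{d\in\{0,1\}}d\,\Delta_k,\label{eq:bellman}
\end{align}
where
\begin{align}
\Delta_k&=pq(V_{k+1}-V_0)-\lambda\label{eq:delta}
\end{align}
is the advantage of jamming in state $k$. For $n\in\mathbb{N}\cup\{\infty\}$, the \emph{threshold policy} $\phi_n$ jams exactly when $s_{k(t)}\ge s_n$, that is, when $k(t)\ge n$. The policy $\phi_\infty$ never jams.

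\subsection{Optimal Jamming Policy}
We build a solution of~\eqref{eq:bellman} from the sequence
\begin{align}\label{eq:h}
h_k=\sum_{j\ge0}b^j(s_{k+j}-s_j).
\end{align}
It starts at $h_0=0$, increases strictly, and has a finite limit $h_\infty\le\sum_j(s_\infty-s_j)$. Separating the term $j=0$ gives
\begin{align}\label{eq:hrec}
h_k=s_k+b(h_{k+1}-h_1).
\end{align}
For a \emph{level} $\ell\in[0,h_\infty]$, we set
\begin{align}
m_k(\ell)&=pq\sum_{j\ge0}a^j\min\{\ell,h_{k+j+1}\},\label{eq:m}\\
\Lambda(\ell)&=pq\big[(1-q)\ell+m_0(\ell)\big].\label{eq:Lambda}
\end{align}
Note that the weights $pq\,a^j$ in~\eqref{eq:m} add up to $q$.

The next lemma is the core of the paper. In it, the sign of a number is $-1$, $0$, or $1$.

\begin{lemma}\label{lem:solution}
Let $\ell\in[0,h_\infty]$ and $\lambda=\Lambda(\ell)$. Then
\begin{align}\label{eq:V}
V_k=h_k-m_k(\ell),\qquad \theta=bh_1+pV_0
\end{align}
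is a bounded solution of~\eqref{eq:bellman}, and $\Delta_k$ has the sign of $h_{k+1}-\ell$.
\end{lemma}
\begin{IEEEproof}
Both $h_k$ and $m_k=m_k(\ell)$ lie in $[0,h_\infty]$, so $V$ is bounded. Since $V_0=-m_0$, substituting~\eqref{eq:Lambda} into~\eqref{eq:delta} gives
\begin{align*}
\Delta_k=pq\big[h_{k+1}-m_{k+1}-(1-q)\ell\big].
\end{align*}
If $h_{k+1}\ge\ell$, every minimum in $m_{k+1}$ equals $\ell$. Then $m_{k+1}=q\ell$ and $\Delta_k=pq(h_{k+1}-\ell)$. If $h_{k+1}<\ell$, every minimum in $m_{k+1}$ exceeds $h_{k+1}$. Then $m_{k+1}>qh_{k+1}$ and $\Delta_k<pq(1-q)(h_{k+1}-\ell)\le0$. This proves the claim on the sign, and shows that $\Delta_k^+=pq(h_{k+1}-\ell)^+$ in both cases.

Now, by~\eqref{eq:m}, and then by~\eqref{eq:hrec} and $b-a=pq$,
\begin{align*}
V_k-aV_{k+1}&=h_k-ah_{k+1}-pq\min\{\ell,h_{k+1}\}\\
&=s_k-bh_1+pq(h_{k+1}-\ell)^+\\
&=s_k-\theta+pV_0+\Delta_k^+,
\end{align*}
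which is~\eqref{eq:bellman}.
\end{IEEEproof}

The passage from a bounded solution to an optimal policy is the standard verification argument (see, e.g., \cite[Ch.~V]{ross}). We include it, and add that the solution is unique.

\begin{lemma}\label{lem:verify}
Let $(\theta,V)$ be a bounded solution of~\eqref{eq:bellman}. From every initial state, the optimal value of~\eqref{eq:problem} is $\theta$, and it is attained by any policy that always takes a maximizing action in~\eqref{eq:bellman}. Moreover, $\theta$ and~\eqref{eq:bellman} determine $V$ up to an additive constant, and hence determine every $\Delta_k$.
\end{lemma}
\begin{IEEEproof}
Given the past, $k(t)=k$, and $d(t)=d$, the conditional mean of $R(t)+V_{k(t+1)}$ is
\begin{align*}
s_k+aV_{k+1}+pV_0+d\,\Delta_k\le\theta+V_k,
\end{align*}
with equality if $d$ is maximizing. Taking expectations and summing over $t$, we get
\begin{align*}
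\mathbb{E}\Big[\sum_{t=0}^{T-1}R(t)\Big]\le T\theta+\mathbb{E}\big[V_{k(0)}-V_{k(T)}\big],
\end{align*}
with equality if all actions are maximizing. Dividing by $T$ and letting $T\to\infty$ proves the first claim.

Adding a constant to $V$ preserves~\eqref{eq:bellman}, so let $V_0=0$. Then~\eqref{eq:bellman} becomes $\theta+V_k-s_k=\max\{aV_{k+1},\,bV_{k+1}-\lambda\}$. The right-hand side is strictly increasing in $V_{k+1}$, so $V_k$ determines $V_{k+1}$.
\end{IEEEproof}

We can now prove the main theorem, \cite[Theorem~1]{source}.

\begin{theorem}\label{thm:threshold}
Assume~\eqref{eq:assume}. For every $\lambda\ge0$, the Bellman equation~\eqref{eq:bellman} has a bounded solution, and there is $n\in\mathbb{N}\cup\{\infty\}$ such that $\Delta_k<0$ for $k<n$ and $\Delta_k\ge0$ for $k\ge n$, with a tie possible only at $k=n$. The threshold policy $\phi_n$ is optimal among all causal policies, from every initial state.
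\end{theorem}
\begin{IEEEproof}
The function $\Lambda$ is continuous and $\Lambda(0)=0$. Hence, if $\lambda\le\Lambda(h_\infty)$, then $\lambda=\Lambda(\ell)$ for some level $\ell$. By Lemma~\ref{lem:solution}, $\Delta_k$ has the sign of the strictly increasing sequence $h_{k+1}-\ell$, which gives $n$.

If $\lambda>\Lambda(h_\infty)$, we take the solution for $\ell=h_\infty$, in which every $\Delta_k$ is negative. Raising the cost to $\lambda$ only lowers the $\Delta_k$, so~\eqref{eq:bellman} still holds, and $n=\infty$.

In both cases, $\phi_n$ is optimal by Lemma~\ref{lem:verify}.
\end{IEEEproof}

\begin{remark}
The statement of \cite[Theorem~1]{source} has $n\in\mathbb{N}$. It has to be read as allowing $n=\infty$, as \cite[Theorem~2(iii)]{source} does, since for a large cost the passive action is strictly better in every state.
\end{remark}

\begin{remark}
Formula~\eqref{eq:V} has a simple meaning. By~\eqref{eq:hrec}, $h$ is the differential reward of an adversary that always jams. Up to the constant $-q\ell$, the function $V_k$ equals
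\begin{align*}
h_k+\sum_{j\ge0}a^j\,pq\,(\ell-h_{k+j+1})^+ .
\end{align*}
The sum adds a gain for each coming state in which the adversary stays passive, weighted by the probability $a^j$ of reaching that state before the next delivery.
\end{remark}

\subsection{Closed-Form Expression of the Optimal Solution}
By Lemma~\ref{lem:solution}, the two actions tie in state $n$ at the level $h_{n+1}$. We therefore define
\begin{align}\label{eq:lambdadef}
\lambda_n=\Lambda(h_{n+1}),\qquad \lambda_\infty=\Lambda(h_\infty).
\end{align}
The next proposition evaluates these costs.

\begin{proposition}\label{prop:closed}
The function $\Lambda$ is strictly increasing on $[0,h_\infty]$, so $\lambda_n$ increases strictly to $\lambda_\infty$. Moreover,
\begin{align}
\lambda_n&=pq\sum_{k=0}^{n}(1-q+qa^k)(h_{k+1}-h_k)\label{eq:sum}\\
&=L_n(1-r)-L_n(1-2r),\label{eq:closed}
\end{align}
where
\begin{align*}
L_n(\rho)=\frac{pq\rho}{(1-\rho)(1-a\rho)}-\frac{pq\rho^{n+2}}{1-b\rho}\bigg[\frac{1-q}{1-\rho}+\frac{qa^{n+1}}{1-a\rho}\bigg].
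\end{align*}
\end{proposition}
\begin{IEEEproof}
For $\ell\in[h_k,h_{k+1}]$, the $j$th minimum in $m_0(\ell)$ is constant if $j<k$ and equals $\ell$ if $j\ge k$. So $\Lambda$ has slope $pq(1-q+qa^k)>0$ on this interval. This proves the monotonicity and~\eqref{eq:sum}. By~\eqref{eq:s} and~\eqref{eq:h},
\begin{align*}
h_{k+1}-h_k=\frac{(1-r)^{k+1}}{1-b(1-r)}-\frac{(1-2r)^{k+1}}{1-b(1-2r)}.
\end{align*}
Hence,~\eqref{eq:sum} is the difference between the values at $\rho=1-r$ and $\rho=1-2r$ of
\begin{align*}
\frac{pq\rho}{1-b\rho}\bigg[(1-q)\frac{1-\rho^{n+1}}{1-\rho}+q\,\frac{1-(a\rho)^{n+1}}{1-a\rho}\bigg].
\end{align*}
This equals $L_n(\rho)$, as $(1-q)(1-a\rho)+q(1-\rho)=1-b\rho$.
\end{IEEEproof}

The six terms of~\eqref{eq:closed} are the six terms of the formula for $\lambda(s_n)$ in \cite[Theorem~3]{source}. We now obtain \cite[Theorem~2]{source}.

\begin{theorem}\label{thm:value}
Assume~\eqref{eq:assume}. For every $\lambda\ge0$ and $k\in\mathbb{N}$, the advantage $\Delta_k$ has the sign of $\lambda_k-\lambda$. Consequently:
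\begin{enumerate}[label=(\roman*)]
\item $\phi_0$ is optimal if $\lambda\le\lambda_0$;
\item $\phi_{n+1}$ is optimal if $\lambda_n<\lambda\le\lambda_{n+1}$;
\item $\phi_\infty$ is optimal if $\lambda\ge\lambda_\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
If $\lambda=\Lambda(\ell)$, then $h_{k+1}-\ell$ has the sign of $\lambda_k-\lambda$ because $\Lambda$ is strictly increasing, and Lemma~\ref{lem:solution} applies. If $\lambda>\lambda_\infty$, then $\lambda_k-\lambda<0$, and $\Delta_k<0$ by the proof of Theorem~\ref{thm:threshold}. The three cases follow from Lemma~\ref{lem:verify}.
\end{IEEEproof}

In~\cite{source}, $\lambda(s_n)$ is introduced as the cost at which $\phi_n$ and $\phi_{n+1}$ earn the same reward. Our proofs do not use this description, but it is part of the statement of \cite[Theorem~3]{source}, so we recover it as well. Let $\overline{s}_n$ and $\overline{d}_n$ be the long-run averages of $s_{k(t)}$ and $d(t)$ under $\phi_n$.

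\begin{proposition}\label{prop:ratio}
If $q<1$, then for every $n\in\mathbb{N}$,
\begin{align}\label{eq:ratio}
\lambda_n=\frac{\overline{s}_{n+1}-\overline{s}_n}{\overline{d}_{n+1}-\overline{d}_n}.
\end{align}
\end{proposition}
\begin{IEEEproof}
Between two deliveries, $\phi_n$ has on average $(1-a^n)/p$ passive slots and $a^n/(p(1-q))$ active slots. By the renewal-reward theorem, each long-run average exists and equals the mean total per cycle divided by the mean cycle length. The first count increases strictly with $n$ and the second decreases strictly, so $\overline{d}_{n+1}<\overline{d}_n$. At $\lambda=\lambda_n$, both $\phi_n$ and $\phi_{n+1}$ take only maximizing actions, by Theorem~\ref{thm:value}. Hence $\overline{s}_n-\lambda_n\overline{d}_n=\overline{s}_{n+1}-\lambda_n\overline{d}_{n+1}$.
\end{IEEEproof}

For $q=1$, the ratio in~\eqref{eq:ratio} is $0/0$, whereas~\eqref{eq:closed} and Theorem~\ref{thm:value} remain valid.

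\begin{remark}\label{rem:boundary}
A threshold policy is also optimal at the endpoints excluded by~\eqref{eq:assume}. If $pq=0$ or $r=0$, jamming has no effect on the EAoII, and $\phi_\infty$ is optimal. Suppose now that $p=1$ and $q,r>0$, and read $a^0=1$. We used $a>0$ for the theorems in only two places: the uniqueness in Lemma~\ref{lem:verify}, and the positivity of the slopes of $\Lambda$. If $q<1$, the slopes are still positive. Also, two bounded solutions with $V_0=V_0'=0$ satisfy $|V_k-V_k'|\le b|V_{k+1}-V_{k+1}'|$ with $b<1$, so they coincide. Thus Theorems~\ref{thm:threshold} and~\ref{thm:value} hold unchanged. If $q=1$, then $\Lambda(\ell)=\min\{\ell,h_1\}$ and all $\lambda_n$ equal $h_1$. The levels $\ell=\lambda$ and $\ell=h_\infty$ then show that $\phi_0$ is optimal for $\lambda\le h_1$, and $\phi_\infty$ for $\lambda\ge h_1$.
\end{remark}

\section{Multi-Source Scenario}\label{sec:multi}
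In this section, we show that indexability and the Whittle's index are already contained in Theorem~\ref{thm:value}.

\subsection{Problem Statement}
There are $N$ independent subsystems of the above kind, and subsystem $i$ has parameters $(p_i,q_i,r_i)$ satisfying~\eqref{eq:assume}. A superscript $i$ marks a quantity of Section~\ref{sec:single} computed with these parameters. The adversary may jam at most $M<N$ channels per slot, and maximizes the long-run average of the total EAoII.

\subsection{Lagrangian Relaxation}
Whittle's approach~\cite{whittle} imposes the budget only on average, and prices it by a multiplier $W\ge0$. Each subsystem then faces the problem in~\eqref{eq:problem} with $\lambda=W$, and the index is defined through this one-dimensional problem.

\begin{definition}
Let $D^i(W)$ be the set of states $s_k^i$ in which the passive action is optimal at cost $W$, that is, in which $\Delta_k^i\le0$. Subsystem $i$ is \emph{indexable} if $D^i(W')\subseteq D^i(W)$ whenever $W'<W$. The \emph{Whittle's index} of the state $s_n^i$ is then
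\begin{align*}
W(s_n^i)=\min\big\{W\ge0 : s_n^i\in D^i(W)\big\}.
\end{align*}
\end{definition}

By Theorem~\ref{thm:threshold} and Lemma~\ref{lem:verify}, the numbers $\Delta_k^i$ exist and are unique, so this definition is unambiguous.

\subsection{Whittle's Index Jamming Policy}
The last theorem covers \cite[Proposition~4 and Theorem~3]{source}.

\begin{theorem}\label{thm:whittle}
Every subsystem $i$ satisfying~\eqref{eq:assume} is indexable, and $W(s_n^i)=\lambda_n^i$ for all $n\in\mathbb{N}$. This number is given by~\eqref{eq:closed} and, if $q_i<1$, also by~\eqref{eq:ratio}.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:value}, $D^i(W)=\{s_k^i:\lambda_k^i\le W\}$. This set grows with $W$, and it first contains $s_n^i$ at $W=\lambda_n^i$. The two expressions come from Propositions~\ref{prop:closed} and~\ref{prop:ratio}.
\end{IEEEproof}

\begin{remark}
The index policy of~\cite{source} jams, in each slot, the $M$ channels whose current states have the largest indices. It is a heuristic for the problem with the per-slot budget. Theorem~\ref{thm:whittle} identifies the indices, and makes no claim on the optimality of that policy.
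\end{remark}

\section{Numerical Results}\label{sec:num}
We evaluate the formulas on two examples, which play no role in the proofs.

First, let $p=q=r=1/2$. Then $s_k=1-2^{-k}$ and $h_k=\frac85s_k$, and~\eqref{eq:sum} becomes
\begin{align*}
\lambda_n=\frac1{10}\sum_{k=0}^n\big(2^{-k}+4^{-k}\big).
\end{align*}
Thus $\lambda_0=1/5$, $\lambda_1=11/40$, and $\lambda_\infty=1/3$. As an independent check, the stationary distributions under $\phi_0$, $\phi_1$, and $\phi_2$ give $(\overline{s}_n,\overline{d}_n)=(3/5,1)$, $(8/15,2/3)$, and $(23/50,2/5)$. The ratios in~\eqref{eq:ratio} are indeed $1/5$ and $11/40$.

Second, let $p=q=0.9$ and $r=0.1$, as in \cite[Section~IV]{source}. We find $\lambda_0\approx1.645$, $\lambda_1\approx1.972$, $\lambda_2\approx2.161$, and $\lambda_\infty\approx4.489$. The last value agrees with the observation made there that the threshold diverges near $\lambda=4.5$.

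\section{Conclusion}\label{sec:conclusion}
In this paper, we gave a short proof that a threshold policy is optimal in the jamming problem of~\cite{source}. Parametrizing the cost by a level made the solution of the Bellman equation explicit, and reduced the choice of action in state $k$ to a comparison of $h_{k+1}$ with that level. The threshold form, the optimal threshold, indexability, and the Whittle's index all followed from this comparison. Apart from the closed form~\eqref{eq:closed}, the proofs used only that the EAoII starts at zero, increases strictly, and converges geometrically, so they apply to any other age reward with these properties.

\begin{thebibliography}{9}

\bibitem{maatouk}
A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides, ``The age of incorrect information: A new performance metric for status updates,'' \emph{IEEE/ACM Trans. on Networking}, vol.~28, no.~5, pp.~2215--2228, 2020.

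\bibitem{source}
S.~Kriouile, M.~Assaad, A.~Alloum, and T.~Soleymani, ``Optimal denial-of-service attacks against partially-observable real-time monitoring systems,'' arXiv:2409.16794, 2024.

\bibitem{full}
S.~Kriouile, M.~Assaad, D.~G\"und\"uz, and T.~Soleymani, ``Optimal denial-of-service attacks against status updating,'' arXiv:2403.04489, 2024.

\bibitem{whittle}
P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{Journal of Applied Probability}, vol.~25A, pp.~287--298, 1988.

\bibitem{ren}
X.~Ren, J.~Wu, S.~Dey, and L.~Shi, ``Attack allocation on remote state estimation in multi-systems: Structural results and asymptotic solution,'' \emph{Automatica}, vol.~87, pp.~184--194, 2018.

\bibitem{tripathi}
V.~Tripathi and E.~Modiano, ``A Whittle index approach to minimizing functions of age of information,'' arXiv:1908.10438, 2019.

\bibitem{sun}
Y.~Sun and B.~Cyr, ``Sampling for data freshness optimization: Non-linear age functions,'' arXiv:1812.07241, 2018.

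\bibitem{nino}
J.~Ni\~no-Mora, ``Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis,'' \emph{Mathematics}, vol.~11, art.~no.~4394, 2023; arXiv:2601.13130.

\bibitem{ross}
S.~M. Ross, \emph{Introduction to Stochastic Dynamic Programming}. New York: Academic Press, 1983.

\end{thebibliography}

\end{document}
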